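# SECOND ORDER MINIMAX ESTIMATION IN A BALL, UNIFORMLY IN THE DIMENSION AND THE QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

We study the minimax risk for a $p$-variate normal mean in a ball of radius $m$, under the quadratic loss with a positive definite matrix $Q$. For fixed $p$ and $Q$ its second order term is known to be a Dirichlet eigenvalue. We let $p$ and $Q$ vary, subject only to $m^2/p\to\infty$, and find the asymptotic size of the gap between the linear minimax risk and the minimax risk. The eigenvalue gives this gap correctly if and only if $m^3\operatorname{tr}Q^{3/2}/(\operatorname{tr}Q^{1/2})^3\to\infty$. When this ratio tends to zero, the gap is asymptotic to $\operatorname{tr}Q^{3/2}/\operatorname{tr}Q^{1/2}$. In between it is given, along subsequences, by a Fisher information problem on a paraboloid.

## 1. Introduction

Let $X$ be $N_p(\theta,I)$ with $|\theta|\le m$. An estimator $\delta(X)$ of $\theta$ has risk $R(\delta,\theta)=E_\theta(\delta-\theta)'Q(\delta-\theta)$, where $Q$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The minimax risk is
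$$\rho=\inf_\delta\sup_{|\theta|\le m}R(\delta,\theta).$$
Write $A_j=\operatorname{tr}Q^{j/2}$, and let $\gamma$ be the least Dirichlet eigenvalue of $-\sum Q_{ij}\partial_i\partial_j$ in the unit ball.

For fixed $p$ and $Q$,
$$\rho=\operatorname{tr}Q-\frac{4\gamma}{m^2}+o(m^{-2})\qquad\text{as }m\to\infty.\tag{1.1}$$
Expansions of this type go back to Berkhin and Levit [3], Levit [11] and Bickel [4]. The form (1.1), with an estimator attaining it, is the main result of Subanar [14]. Pinsker [12] found the minimax risk among linear estimators,
$$\rho_L=\sum_i\big(\lambda_i-\sqrt{\mu\lambda_i}\big)_+,\qquad\text{where}\quad\sum_i\big(\sqrt{\lambda_i/\mu}-1\big)_+=m^2 .$$
If $\mu\le\lambda_p$, then $\rho_L=\operatorname{tr}Q-A_1^2/(m^2+p)$. In terms of the gap $\Delta=\rho_L-\rho$, the expansion (1.1) therefore says that
$$\Delta\sim\frac{4\gamma-A_1^2}{m^2}.\tag{1.2}$$
When $p$ grows, (1.2) is much more delicate than $\operatorname{tr}Q-\rho\sim4\gamma/m^2$. For $Q=I$ we have $4\gamma\sim p^2$, while $4\gamma-A_1^2$ has order $p^{4/3}$.

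First order minimaxity in high dimension is treated in [12] and by Beran [2]. Allard [1] recently gave upper bounds for the gap over general ellipsoids. These results do not determine its asymptotic size. An Airy constant, which also appears below, was found in a different minimax problem by Sudijono, Dobriban and Tchetgen Tchetgen [15].

We assume only that $m^2/p\to\infty$ and put no condition on the eigenvalues of $Q$. The gap is then governed by
$$t=\frac{2A_1^3}{m^3A_3}.$$
Our main result, Theorem 3.1, states that $\Delta$ has the exact order $(A_3/A_1)\min(1,t^{2/3})$, that **(1.2) holds if and only if $t\to0$**, and that
$$\Delta\sim\frac{A_3}{A_1}\quad\text{if }t\to\infty,\qquad\qquad\Delta\sim\frac{A_3}{A_1}\,\Psi(t_0,\alpha)\quad\text{if }t\to t_0\in(0,\infty),\ \ \frac{\sqrt{\lambda_i}}{A_3^{1/3}}\to\alpha_i\text{ for all }i.$$
Here $\Psi$ is the value of the variational problem (2.14). Every sequence of problems with $m^2/p\to\infty$ has a subsequence of one of these three kinds. Since $t\le2p^2/m^3$, formula (1.2) holds uniformly over all $Q$ when $m/p^{2/3}\to\infty$, and the exponent $2/3$ cannot be lowered. For fixed $p$ and $Q$ we recover (1.1).

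In section 2 we treat a diagonal matrix $Q$. For $t\to0$ we also construct an estimator attaining the bound; in the other two cases we determine the risk only. In section 3 we collect the results for a general $Q$. The range $m^2=O(p)$ is not considered.

## 2. The minimax risk under a weighted quadratic loss

Let $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Limits are taken along a sequence of triples $(p,Q,m)$ with $m^2/p\to\infty$, and the positive constants $c,C$ do not vary along the sequence. Our results are homogeneous in $Q$, so we normalize $\mu=1$. Put
$$s_i=\max(1,\sqrt{\lambda_i}),\qquad\tau_i=s_i-1,\qquad W=\sum s_i^3,\qquad L=W^{1/3},\qquad M=W/m^2 .$$
Then $\sum\tau_i=m^2$, $\rho_L=\sum s_i\tau_i$ and $\tau_i\le\sqrt{\lambda_i}\le s_i$. Hölder's inequality gives $W\ge m^6/p^2$ and $\sum\tau_i^2\le m^2\sqrt M$. Hence
$$A_1\sim m^2,\qquad A_3\sim W\sim\sum\tau_i^3,\qquad \frac{A_3}{A_1}\sim M\to\infty,\qquad t\sim\frac{2m^3}{W}=\frac{2m}{M}.\tag{2.1}$$
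We also write
$$\xi=X-\theta,\qquad Y_i=X_i/\sqrt{s_i},\qquad T=|\theta|^2-m^2,\qquad \hat T=|X|^2-p-m^2 .$$
Thus $E_\theta\hat T=T\le0$ and, eventually, $\operatorname{Var}_\theta\hat T\le9m^2$.

**Preliminary lemmas.** The Fisher information of a distribution on $\mathbb R^d$ in the $i$th direction is
$$I_i=\sup_{\varphi\in C_c^\infty}E(2\partial_i\varphi-\varphi^2).$$
We use its standard properties (cf. [9, Chapter 4]). It is convex and weakly lower semicontinuous in the distribution. If all $I_i$ are finite, there is a density $u^2$ with $u\in H^1(\mathbb R^d)$, and $I_i=4\int(\partial_iu)^2$. If the $i$th coordinate contains an independent additive noise, $I_i$ is the second moment of the conditional expectation of the score of that noise.

Let $a\in[0,\infty)^p$, and let $h$ be a density with respect to the standard normal law. With $E$ denoting expectation under $h$, define
$$J_a(h)=\sum a_iE(\partial_i\log h)^2=\sum a_i(I_i+Ey_i^2-2),\qquad\mathcal G_a(\phi)=\sum a_i\{2(y_i\phi_i-\partial_i\phi_i)-\phi_i^2\}.$$
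Our densities will come from normal mixtures with compactly supported priors, or be squares of Lipschitz functions. Our vector fields $\phi$ will be locally Lipschitz, with $\phi$ and its first derivatives of polynomial growth. Integration by parts then gives
$$E\sum a_i(y_i\phi_i-\partial_i\phi_i)=E\sum a_i\phi_i\,\partial_i\log h\le\Big(J_a(h)\,E\sum a_i\phi_i^2\Big)^{1/2}.\tag{2.2}$$
In particular $J_a(h)\ge E\mathcal G_a(\phi)$.

The first lemma consists of the identities of Stein [13] and Brown [6], centered at Pinsker's estimator. For a prior $G$ on the ball, let $h_G$ be the marginal density of $Y$ with respect to the standard normal law.

LEMMA 2.1.

(a) *The estimator $\delta_i=\tau_iX_i/s_i+\phi_i(Y)/\sqrt{s_i}$ satisfies $R(\delta,\theta)\le\rho_L+T-E_\theta\mathcal G_s(\phi)$.*

(b) *If under $G$ we have $\theta_i=0$ whenever $\tau_i=0$, then $\Delta\le E|T|+J_s(h_G)$.*

(c) *There is a prior $G^*$ with $E|T|+J_s(h_{G^*})\le\Delta$.*

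(d) *If $\zeta_i\in L^2$ and $s_iE\partial_i\varphi(X)=E[\varphi(X)(X_i+\zeta_i)]$ for all $\varphi\in C_c^\infty$, then the $i$th term of $J_s(h_G)$ equals $E(E[\zeta_i|X])^2$.*

PROOF. Raise the weights from $\lambda_i$ to $s_i^2$, which can only increase risks. The linear estimator $(\tau_iX_i/s_i)$ then has risk $\sum\tau_i^2+|\theta|^2=\rho_L+T$, and Stein's identity gives (a).

The posterior mean corresponds to $\phi=\nabla\log h_G$. So the Bayes risk for the raised weights is $\rho_L-E|T|-J_s(h_G)$. For the priors in (b), raising the weights does not change the Bayes risk. For (c), take a least favorable prior for the raised weights. Since the ball is compact, such a prior exists and its Bayes risk is the minimax risk [16]. Finally, the hypothesis of (d) says that $\sqrt{s_i}\,\partial_i\log h_G(Y)=-E[\zeta_i|X]$. □

For a set $B$ of indices with $a_*=\max_Ba_i>0$, let $J$ be the sum of the terms of $J_a(h)$ with $i\in B$, and put
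$$w=\sum_Ba_i^3,\qquad\Gamma=\sum_Ba_i^3y_i^2,\qquad F=\sum_Ba_i^2(y_i^2-1),\qquad\mathcal D=\sum_Ba_i^2y_i\partial_i .$$
Unless stated otherwise, $B$ consists of all indices. Let $\sigma_K(x)=\max(-1,\min(x/K,1))$.

LEMMA 2.2. *For $K>0$ and every smooth $g$ that is bounded together with its first derivatives,*
$$|E\Gamma-w|\le a_*\sqrt{J\,E\Gamma},\qquad\text{and hence}\quad E\Gamma\le2w+a_*^2J,\tag{2.3}$$
$$E(|\Gamma-w|-K)_+\le a_*\sqrt{J\,E\Gamma}+2a_*^3E\Gamma/K,\tag{2.4}$$
$$E(|F|-K)_+\le\sqrt{J\,E[\sigma_K(F)^2\Gamma]}+2a_*E\Gamma/K,\tag{2.5}$$
$$J\ge E\big[-2\mathcal Dg-(\Gamma+a_*^3)g^2\big]-8a_* .\tag{2.6}$$

PROOF. We use (2.2) with all sums restricted to $B$. Note that $0\le\mathcal DF\le2a_*\Gamma$, that $0\le\mathcal D\Gamma\le2a_*^2\Gamma$, and that $x\sigma_K(x)\ge(|x|-K)_+$. The fields $\pm a_i^2y_i$, $a_i^2y_i\sigma_K(\Gamma-w)$ and $a_iy_i\sigma_K(F)$ give (2.3), (2.4) and (2.5) respectively.

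For a field of the form $\phi_i=a_iy_i\psi$, $i\in B$, we have
$$\mathcal G_a(\phi)=2F\psi-2\mathcal D\psi-\Gamma\psi^2.\tag{2.7}$$
Put $\Gamma_+=\Gamma+a_*^3$ and $\psi=g+F/\Gamma_+$. Replacing $\Gamma$ by $\Gamma_+$ in (2.7) gives
$$\mathcal G_a(\phi)\ge F^2/\Gamma_+-\Gamma_+g^2-2\mathcal Dg-2\mathcal D(F/\Gamma_+).$$
Now (2.6) follows from $2\mathcal D(F/\Gamma_+)\le4a_*+4a_*^2|F|/\Gamma_+\le8a_*+F^2/\Gamma_+$. □

When $a=s$ and $y=Y$, the bound $\operatorname{Var}_\theta X_i^2\le4E_\theta X_i^2$ also gives
$$\operatorname{Var}_\theta F\le4E_\theta\Gamma,\qquad\operatorname{Var}_\theta\Gamma\le4s_1^2E_\theta\Gamma.\tag{2.8}$$

**The Dirichlet eigenvalue.** For $a\ne0$, let $N(a)$ be the value of $2\sqrt\gamma$ for the matrix $\operatorname{diag}(a_i^2)$, zero entries being deleted. Put
$$e(a)=N(a)-\|a\|_1,\qquad q_a(y)=\sum a_iy_i^2,\qquad\mathcal E_a(\beta)=\frac{N(a)^2}{\beta}+\beta-2\|a\|_1\quad(\beta>0).$$
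Let $E_0$ denote standard normal expectation. If $h=v^2$ and $u^2$ is the Lebesgue density of $x=(\sqrt{a_i}\,y_i)$, then
$$J_a(v^2)=4E_0\sum a_i(\partial_iv)^2=4\int\sum a_i^2(\partial_iu)^2+\int(|x|^2-2\|a\|_1)u^2 .$$
By Rayleigh's principle, every Lipschitz $v$ vanishing on $\{q_a\ge\beta\}$, normalized or not, satisfies
$$J_a(v^2)+E_0(\beta-q_a)v^2\ \ge\ \mathcal E_a(\beta)E_0v^2\ \ge\ 2e(a)E_0v^2 .\tag{2.9}$$
(Coordinates with $a_i=0$ are first held fixed and then integrated out.) The first inequality is an equality when $u$ is the principal eigenfunction of the ball $|x|^2<\beta$. We denote the corresponding normalized $v\ge0$ by $v_{a,\beta}$. The second inequality is an equality when $\beta=N(a)$.

Let $-\nu=-2.338\ldots$ be the largest zero of the Airy function. Then $\nu$ is the least Dirichlet eigenvalue of $-d^2/dx^2+x$ on the half line, so
$$\inf\Big\{\int(16w\chi'^2+x\chi^2)\,dx:\ \chi\in C_c^\infty(0,\infty),\ \int\chi^2=1\Big\}=\nu(16w)^{1/3}.\tag{2.10}$$

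LEMMA 2.3.

(a) *There is an absolute constant $c>0$ with $c\|a\|_3\le e(a)\le2^{1/3}\nu\|a\|_3$.*

(b) *If $\max a_i=o(\|a\|_3)$, then $e(a)\sim2^{1/3}\nu\|a\|_3$.*

(c) *If $0\le a_i'-a_i\le1$ for all $i$, then $e(a)\le e(a')+5\|a'\|_1^{1/3}$.*

PROOF. The upper bounds use a continuous form of IMS localization [8]. Apply (2.9) to $\chi(\beta-q_a)$, with $\chi$ as in (2.10), and integrate over $\beta$. This gives $2e(a)\le\nu(16\|a\|_3^3)^{1/3}$, the upper bound in (a). In particular $e(a)\le3\|a\|_3$ and $N(a)\le4\|a\|_1$.

For (c), let $\beta'=N(a')$, $v=v_{a',\beta'}$ and $x=\beta-\beta'+q_{a'}-q_a$. Since $\beta-q_a=(\beta'-q_{a'})+x$, the function $v\chi(x)$ vanishes on $\{q_a\ge\beta\}$. Apply (2.9) to it and integrate over $\beta$. The cross term vanishes because $\int\chi\chi'=0$. Moreover $J_a\le J_{a'}$, and $\sum a_i(\partial_ix)^2\le4q_{a'}\le4\beta'$ where $v\neq0$. Hence $2e(a)\le2e(a')+\nu(16\beta')^{1/3}$, which proves (c).

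For (b), scale so that $\|a\|_3=1$. Let $\beta=N(a)$, $h=v_{a,\beta}^2$ and $S=\beta-q_a\ge0$. Then $ES+J=2e(a)\le6$, and (2.3), (2.4) give $E|\Gamma-1|\to0$. Pass to a subsequence along which $e(a)$ tends to its lower limit and $S$ converges in law to some $S_\infty\ge0$. Apply (2.6) with $g=2\varphi(S)$, $\varphi\in C_c^\infty(\mathbb R)$. Since $\mathcal DS=-2\Gamma$, we get $\liminf J\ge4E(2\varphi'-\varphi^2)(S_\infty)$. Therefore, by (2.10),
$$\lim2e(a)\ge ES_\infty+4I(S_\infty)\ge16^{1/3}\nu .$$

It remains to prove the lower bound in (a). In $v_{a,N(a)}$, hold all coordinates fixed except one with the largest $a_i$, and apply (2.9) in dimension one. This gives $e(a)\ge(\pi-1)\max a_i$. So a sequence with $e(a)/\|a\|_3\to0$ would satisfy the hypothesis of (b) and contradict its conclusion. □

For equal $a_i$, part (b) is the classical asymptotic formula for the first zero of a Bessel function of large order.

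Put $\Lambda(a)=\mathcal E_a(\|a\|_1)=2e(a)+e(a)^2/\|a\|_1$. The vectors $\tau$, $\sqrt\lambda$ and $s$ have $\ell_1$ norms asymptotic to $m^2$ and $\ell_3$ norms asymptotic to $L$. Also $m^{2/3}=o(L)$. Lemma 2.3 therefore gives
$$\Lambda(\tau)-o(L)\le\Lambda(\sqrt\lambda)\le\Lambda(s)+o(L),\qquad\frac{4\gamma-A_1^2}{m^2}\sim\Lambda(\sqrt\lambda)\asymp L .\tag{2.11}$$

**Case of a large radius.** As in [4] and [14], a lower bound for $\rho$ comes from the square of an eigenfunction. For later use we allow the eigenfunction of a slightly larger ball.

LEMMA 2.4. *Let $\eta\ge0$ and $\mathcal E=\mathcal E_\tau(m^2+\eta)$. Take $a=\tau$, $h=v_{\tau,m^2+\eta}^2$ and $\Omega=\{q_\tau>m^2\}$. Then*
$$\Delta\le\mathcal E-\eta P(\Omega^c)+\frac{E[\Gamma1_\Omega]}{m^2}+\frac\eta m\sqrt{\mathcal E}+\frac{\eta^2}{4m^2}(1+\sqrt M).$$
*In particular, $\Delta\le\Lambda(\tau)$.*

PROOF. We work in the coordinates with $\tau_i>0$ and set the others equal to zero. Let $y$ have density $h$, let $\theta_i^0=\sqrt{\tau_i}\,y_i$, and let $\theta=\Pi(\theta^0)$ be the projection of $\theta^0$ on the ball of radius $m$. Then
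$$E|T|\le E(m^2+\eta-q_\tau)-\eta P(\Omega^c).$$
Let $\Pi'$ be the derivative of $\Pi$ at $\theta^0$, and split the $i$th unit vector as $s_ie_i=\tau_i\Pi'e_i+(s_ie_i-\tau_i\Pi'e_i)$. Integrate by parts in $\theta_i^0$ for the first part and in $\xi$ for the second. This shows that Lemma 2.1(d) applies with
$$\zeta_i=-\sqrt{\tau_i}\,\partial_i\log h(y)+(\theta_i^0-\theta_i)+\tau_i\,\xi\cdot(I-\Pi')e_i .$$
The last term is orthogonal to the other two, and $|\theta^0-\theta|\le\eta/2m$. Off $\Omega$ we have $\Pi'=I$. On $\Omega$, with $\omega=\theta^0/|\theta^0|$,
$$I-\Pi'=\omega\omega'+(1-m/|\theta^0|)(I-\omega\omega'),\qquad1-m/|\theta^0|\le\eta/2m^2,\qquad\sum\tau_i^2\omega_i^2\le\Gamma/m^2 .$$
Thus
$$J_s(h_G)\le\Big(\sqrt{J_\tau(h)}+\frac\eta{2m}\Big)^2+\frac{E[\Gamma1_\Omega]}{m^2}+\frac{\eta^2}{4m^4}\sum\tau_i^2 .$$
Now use Lemma 2.1(b) and the case of equality in (2.9). □

Suppose that $t\to0$, that is, $m=o(L)$. Put $\varepsilon=(m/L)^{1/5}$, $\eta=\varepsilon L$, $\beta=m^2+p+3\eta$ and $v=v_{s,\beta}$. Let $\vartheta$ be the continuous function of $\hat T$ which is $0$ for $\hat T\le\eta$, is $\pi/2$ for $\hat T\ge2\eta$, and is linear in between. We define
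$$\delta_i^*(X)=\frac{\tau_i}{s_i}X_i+\frac{2(1-\varepsilon)\cos^2\vartheta}{\sqrt{s_i}}\,\frac{\partial_iv(Y)}{v(Y)}+\frac{\varepsilon s_i}{L^2}X_i,\tag{2.12}$$
the middle term being zero for $\hat T\ge2\eta$.

THEOREM 2.5. *If $m^2/p\to\infty$ and $t\to0$, then (1.2) holds and $\sup_{|\theta|\le m}R(\delta^*,\theta)=\rho+o(\Delta)$.*

PROOF. The estimator corresponds to the field $\phi=(1-\varepsilon)\cos^2\vartheta\;\phi^0+\varepsilon\phi^1$, where $\phi^0=2\nabla\log v$ and $\phi_i^1=s_i^2y_i/L^2$. The Euler equation of (2.9) reads
$$\mathcal G_s(\phi^0)=\mathcal E_s(\beta)-\beta+q_s=\mathcal E_s(\beta)-3\eta+\hat T\qquad\text{for }\hat T<3\eta .$$
Here $\mathcal E_s(\beta)=\Lambda(s)+O(\eta)$, because $N(s)\le4\|s\|_1$. Completing the square gives
$$\mathcal G_s(\cos^2\vartheta\;\phi^0)\ge\cos^2\vartheta\;\mathcal G_s(\phi^0)-4\sum s_i(\partial_i\vartheta)^2\ge\cos^2\vartheta\;\mathcal G_s(\phi^0)-\frac{4\pi^2}{\eta^2}\Gamma1_{\{\hat T>\eta\}} .$$
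Since $s_1\le L$, we also have $\mathcal G_s(\phi^1)\ge\Gamma/L^2-2L$.

For every $|\theta|\le m$,
$$P_\theta(\hat T>\eta)\le9\varepsilon^8,\qquad E_\theta[\hat T\cos^2\vartheta]\ge T-E_\theta\hat T_+\ge T-3m,\qquad E_\theta\Gamma^2\le3(E_\theta\Gamma)^2 .$$
By the Cauchy–Schwarz inequality,
$$4\pi^2\eta^{-2}E_\theta[\Gamma1_{\{\hat T>\eta\}}]\le24\pi^2\varepsilon^2L^{-2}E_\theta\Gamma,$$
and this is eventually at most $\varepsilon L^{-2}E_\theta\Gamma$. Since $\mathcal G_s$ is concave in the field, we conclude that $E_\theta\mathcal G_s(\phi)\ge(1-\varepsilon)T+\Lambda(s)-o(L)$, uniformly in $\theta$. By Lemmas 2.1(a) and 2.4,
$$\Lambda(s)-o(L)\le\rho_L-\sup_\theta R(\delta^*,\theta)\le\Delta\le\Lambda(\tau).$$
The theorem follows from (2.11). □

**Case of a small or critical radius.** Now let $t$ be bounded away from zero, so that $W=O(m^3)$ and $s_1=O(m)$. We call the radius critical if
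$$t\to t_0\in(0,\infty),\qquad\sqrt{\lambda_i}/A_3^{1/3}\to\alpha_i\quad(i=1,2,\dots).\tag{2.13}$$
In that case $p\to\infty$, $\sum\alpha_i^3\le1$, and $s_i/2m\to b_i=\alpha_i(4t_0)^{-1/3}$.

Call $k$ admissible if $k=0$ or $\alpha_k>0$. For such $k$, consider random vectors $(U,S)\in\mathbb R^k\times\mathbb R$ in the paraboloid $S\ge\sum_{i\le k}b_iU_i^2$. Let $\xi_0$ be an independent standard normal variable. Let $I_1,\dots,I_k,I_0$ be the informations of $(U,S+\xi_0)$ in its $k+1$ coordinate directions. We define
$$\Psi(t_0,\alpha)=\inf_k\ \inf_{(U,S)}\Big\{t_0\,ES+t_0\sum_{i\le k}b_i(I_i-2)+\Big(1-\sum_{i\le k}\alpha_i^3\Big)I_0\Big\}.\tag{2.14}$$

LEMMA 2.6. *If $t$ is bounded away from zero, then $\limsup\Delta/M\le1$. Under (2.13), $\limsup\Delta/M\le\Psi(t_0,\alpha)$.*

PROOF. Step 1: In (2.14) it suffices to use bounded $(U,S)$ for which $S-\sum b_iU_i^2$ is bounded away from zero. To see this, start from a law with a finite value and modify it three times.

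First reweight it by $\chi(U/K)^2$, where $\chi$ is a smooth cutoff equal to one near the origin. This commutes with the addition of $\xi_0$, and the value converges as $K\to\infty$. So we may take $U$ bounded.

Next add to each $U_i$ an independent noise of finite information bounded by $\varepsilon$, and add a sufficiently large multiple of $\varepsilon$ to $S$. No information increases, and the value grows by $O(\varepsilon)$.

Finally replace $S$ by $\min(S,K)$ with $K$ large. Each information now has the form $\sup_\varphi E(2\zeta\varphi-\varphi^2)$ for a fixed noise score $\zeta\in L^2$, where $\varphi$ is a function of $(U,S+\xi_0)$. If $|\zeta|\le K'$, we may take $|\varphi|\le K'$, so the truncation changes this quantity by at most $6K'^2P(S>K)$. Its square root is $1$-Lipschitz in $\zeta\in L^2$. Hence the informations converge as $K\to\infty$.

Step 2: Under (2.13), fix $k$ and such a pair $(U,S)$. For the first assertion take $k=0$ and $S=0$. Let $B=\{i>k:\tau_i>0\}$, and let $n$ be its cardinality, which tends to infinity. Let $Z_i$, $i\in B$, be independent standard normal variables, independent of $(U,S,\xi)$, and write $(\sqrt{\tau_i}Z_i)_{i\in B}=\varrho\,\omega$ with $\varrho>0$ and $|\omega|=1$. Our prior is
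$$\theta_i=\sqrt{\tau_i}\,U_i\quad(i\le k),\qquad\theta_B=r\omega,\quad r=m-S,$$
with the other coordinates zero. Then
$$-T=2mS-S^2-\sum_{i\le k}\tau_iU_i^2 .$$
This is zero for the first assertion and is $2m(S-\sum b_iU_i^2+o(1))$ for the second. So the prior is eventually supported by the ball.

Put $\xi_0=\omega\cdot\xi_B$. The vector $(U,S,\xi_0)$ is independent of $(\omega,\xi-\xi_0\omega)$, and $X_B=(m-S+\xi_0)\omega+(\xi_B-\xi_0\omega)$. Thus $Y$ is obtained from $(U,S-\xi_0)$ by scaling $U_i$ by $\sqrt{\tau_i/s_i}$, adding independent noise to it, and randomizing the last coordinate. The last two operations do not increase the information in a direction $i\le k$. So for $i\le k$ the $i$th term of $J_s(h_G)$ is at most
$$2m\,b_i(I_i+EU_i^2-2)+o(m).\tag{2.15}$$

Step 3: Let $i\in B$ and $H=\sum_BZ_j^2-n+1$. Given $\varrho$, the direction $\omega$ has density proportional to $\exp(-\varrho^2\sum\omega_j^2/2\tau_j)$ on the unit sphere. Integration by parts on the sphere, with $U,S,\varrho,\xi$ fixed, gives
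$$E[\partial_i\varphi(X)-\omega_i\,\omega\cdot\nabla_B\varphi(X)]=E[\varphi(X)\,\omega_i(\varrho^2/\tau_i-H)/r].$$
Also $E[\omega_i\,\omega\cdot\nabla_B\varphi]=E[\omega_i\xi_0\varphi]$ and $E\partial_i\varphi=E[\xi_i\varphi]$. Combining the two resulting expressions for $E\partial_i\varphi$ with weights $\tau_i$ and $1$, we see that Lemma 2.1(d) applies with
$$\zeta_i=\tau_i\omega_i\xi_0-\tau_i\omega_iH/r+\omega_i(\varrho^2-r^2)/r .$$
By the independence in Step 2, we may replace $\xi_0$ by $E[\xi_0|U,S-\xi_0]$ without changing $E[\zeta_i|X]$. With $\Gamma_0=\sum_B\tau_i^2\omega_i^2$, the sum $J$ of the terms with $i\in B$ therefore satisfies
$$\sqrt J\le(I_0\,E\Gamma_0)^{1/2}+\big(E[\Gamma_0H^2/r^2]\big)^{1/2}+\big(E[(\varrho^2-r^2)^2/r^2]\big)^{1/2}.$$

Both $E\varrho^2$ and $r^2$ are $m^2+O(m)$, and $\operatorname{Var}\varrho^2\le2m^2\sqrt M$. So the last expectation is $O(\sqrt M)=o(M)$. For the other two we use the bound $P(\varrho^2\le E\varrho^2-x)\le\exp(-x^2/4\sum\tau_j^2)$ of [10, Lemma 1], with $x=m^{7/4}$. Outside an event of probability at most $e^{-c\sqrt m}$ we get $\Gamma_0\le(1+o(1))m^{-2}\sum_B\tau_i^3Z_i^2$, and always $\Gamma_0\le Cm^2$. Since $EH^4\le Cp^2$,
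$$E\Gamma_0\le m^{-2}\sum_{i>k}s_i^3+o(M),\qquad E[\Gamma_0H^2/r^2]\le CMp/m^2+o(1)=o(M).$$
Hence $J\le I_0\,m^{-2}\sum_{i>k}s_i^3+o(M)$. Coordinates with $\tau_i=0$ contribute nothing. Adding $E|T|$ and (2.15), we obtain both assertions from Lemma 2.1(b) and (2.1). □

LEMMA 2.7. *If $t$ is bounded away from zero and $\Delta=o(m)$, then $\liminf\Delta/M\ge1$.*

PROOF. We use the prior $G^*$ and $a=s$, so that $E|T|+J\le\Delta\le2M$. Passing to subsequences, we may assume one of two cases:

(i) $t\to\infty$, so that $s_1=o(m)$ and $M=o(m)$;

(ii) $t$ is bounded, so that $M\asymp m$ and $\Delta=o(M)$.

In both cases $s_1^2J=o(W)$. By (2.3) and (2.4), $E\Gamma\sim W$ and $\Gamma/W$ is uniformly integrable.

Let $\varphi\in C_c^\infty(\mathbb R)$ be odd, and put $V=-\hat T/2m$. Formula (2.7) with $\psi=\varphi(V)/m$ gives
$$J\ge\frac1{m^2}E[\Gamma\,(2\varphi'-\varphi^2)(V)]+\frac2mE[F\varphi(V)].\tag{2.16}$$
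Given $\theta$, we can write
$$\hat T=T+2|\theta|\xi_0+(\xi_0^2-1)+\Xi,$$
where $\xi_0$ is standard normal and $\Xi$ is an independent centered $\chi^2_{p-1}$ variable. Since $E|T|=o(m)$ and $p=o(m^2)$, the conditional law of $V$ tends to $N(0,1)$ in probability. By (2.8), $E|\Gamma-E_\theta\Gamma|=o(W)$. Uniform integrability now shows that the first term in (2.16) is $M\{E(2\varphi'-\varphi^2)(\xi_0)+o(1)\}$. The supremum of this expectation over odd $\varphi$ is one. It remains to show that $E[F\varphi(V)]=o(mM)$.

Dropping $T+\xi_0^2-1$ from $\hat T$ changes $E_\theta\varphi(V)$ by at most $C(|T|+1)/m$. Replacing the summands of $\Xi$ one at a time by centered normal variables of the same variance, as in Lindeberg's method, changes it by at most $Cp/m^3$. The resulting variable is symmetric and $\varphi$ is odd, so
$$|E_\theta\varphi(V)|\le C\min\{1,(|T|+1)/m\}.$$
By (2.8), $E|F-E_\theta F|=O(\sqrt W)=o(mM)$. Hence, for every $K>0$,
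$$|E[F\varphi(V)]|\le CK(\Delta+1)/m+CE(|F|-K)_++o(mM).$$
Take $K=\kappa m^2$ with $\kappa$ fixed. By (2.5),
$$\frac{|E[F\varphi(V)]|}{mM}\le C\Big\{\kappa\,\frac{\Delta+1}M+\Big(\frac JM\cdot\frac{E[\sigma_K(F)^2\Gamma]}W\Big)^{1/2}+\frac{s_1}{\kappa m}\Big\}+o(1).$$
In case (ii) the first two terms tend to zero, and we then let $\kappa\to\infty$. In case (i), (2.5) with $K=\kappa'm^2$ and arbitrary $\kappa'>0$ shows that $E|F|=o(m^2)$. So $\sigma_K(F)\to0$ in probability, and the last two terms tend to zero. We then let $\kappa\to0$. □

THEOREM 2.8. *If $m^2/p\to\infty$ and $t\to\infty$, then $\Delta\sim A_3/A_1$.*

PROOF. Lemma 2.6 gives $\Delta\le(1+o(1))M=o(m)$, so Lemma 2.7 applies. □

THEOREM 2.9. *If $m^2/p\to\infty$ and (2.13) holds, then $0<\Psi(t_0,\alpha)\le1$ and $\Delta\sim(A_3/A_1)\Psi(t_0,\alpha)$.*

PROOF. Here $M\asymp L\asymp m$. By Lemma 2.7, no subsequence has $\Delta=o(m)$. In view of Lemma 2.6, it suffices to show that $\liminf\Delta/M\ge\Psi(t_0,\alpha)$. We pass to a subsequence attaining the lower limit, and use the prior $G^*$.

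Step 1: Fix an admissible $k$, take $a=s$ and $B=\{i>k\}$, and put
$$U^*=(Y_1,\dots,Y_k),\qquad S^*=\frac{m^2-|\theta_B|^2}{2m},\qquad V^*=\frac{m^2-\sum_B(X_i^2-1)}{2m}.$$
Let $I_i^*$ be the information of $Y$ in the $i$th direction. Since $s_iEY_i^2\ge E\theta_i^2$, Lemma 2.1(c) gives
$$\Delta\ge2m\,ES^*+\sum_{i\le k}s_i(I_i^*-2)+J .\tag{2.17}$$
Thus $ES^*=O(1)$. Also $S^*\ge\sum_{i\le k}\theta_i^2/2m$, and $Y_i-\theta_i/\sqrt{s_i}\to0$ in probability for $i\le k$. So, along a further subsequence, $(U^*,S^*)$ converges in law to a vector $(U,S)$ in the paraboloid.

Given $\theta$ and $U^*$, we have
$$V^*=S^*+(1-2S^*/m)^{1/2}\xi_0-\frac1{2m}\sum_B(\xi_i^2-1),\tag{2.18}$$
where $\xi_0$ is standard normal and the last term tends to zero in $L^2$. Hence $(U^*,V^*)$ converges in law to $(U,S+\xi_0)$. For $i\le k$ the variable $V^*$ does not involve $Y_i$, so test functions of $(U^*,V^*)$ give $\liminf I_i^*\ge I_i$. Also $\liminf ES^*\ge ES$.

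Step 2: Let $K\ge1$, and let $\varphi\in C_c^\infty(\mathbb R^{k+1})$ satisfy $|\varphi|\le K$. Write $\varphi'$ for the derivative in the last variable. In this step $C$ does not depend on $k$, $K$ or $\varphi$. Since $\mathcal DV^*=-\Gamma/m$, formula (2.6) with $g=\varphi(U^*,V^*)/m$ gives
$$J\ge m^{-2}E[\Gamma\,(2\varphi'-\varphi^2)(U^*,V^*)]-CK^2s_{k+1}.$$
We have $J\le\Delta\le Cm$. So (2.3), and (2.4) at the level $s_{k+1}m^2$, give
$$E\Gamma\le Cm^3,\qquad E|E_\theta\Gamma-w|\le E|\Gamma-w|\le Cs_{k+1}m^2 .$$
By (2.8), we may replace $\Gamma$ by $E_\theta\Gamma$ in the bound for $J$ at a cost of $o(m)$.

Put
$$\bar\varphi(u,x)=E(2\varphi'-\varphi^2)(u,x+\xi_0)=E\big[2\xi_0\varphi(u,x+\xi_0)-\varphi(u,x+\xi_0)^2\big],$$
so that $|\bar\varphi|\le3K^2$. By (2.18), the conditional expectation of $(2\varphi'-\varphi^2)(U^*,V^*)$ given $(\theta,U^*)$ is $\bar\varphi(U^*,S^*)+o(1)$, uniformly. For $S^*\le\sqrt m$ this is immediate, and for $S^*>\sqrt m$ both expressions tend to zero because $\varphi$ has compact support. It follows that
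$$\liminf J/M\ge\Big(1-\sum_{i\le k}\alpha_i^3\Big)E\bar\varphi(U,S)-CK^2\alpha_{k+1}.$$

Let $\varphi$ approximate the truncation at $\pm K$ of $E[\xi_0|U,S+\xi_0]$. By Jensen's inequality, $\sup_\varphi E\bar\varphi(U,S)\ge I_0-E(|\xi_0|-K)_+^2$. Substituting in (2.17), we obtain
$$\liminf\Delta/M\ge\Psi(t_0,\alpha)-E(|\xi_0|-K)_+^2-CK^2\alpha_{k+1}.$$
The infimum of $\alpha_{k+1}$ over admissible $k$ is zero. Taking this infimum and then letting $K\to\infty$ completes the proof. □

At a critical radius the eigenvalue formula fails, whatever the weights are.

THEOREM 2.10. *If $m^2/p\to\infty$ and $t\to t_0\in(0,\infty)$, then $\limsup m^2\Delta/(4\gamma-A_1^2)<1$.*

PROOF. Apply Lemma 2.4 with $\eta=\varepsilon m$, where $0<\varepsilon\le1$ is fixed. The constants below do not depend on $\varepsilon$. Since $N(\tau)\ge m^2$, we have $J=J_\tau(h)\le\mathcal E\le\Lambda(\tau)+2\le Cm$. Thus
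$$\Delta\le\Lambda(\tau)-\varepsilon m\,(1-P(\Omega))+m^{-2}E[\Gamma1_\Omega]+o(m).\tag{2.19}$$
By (2.3) and (2.5), $E\Gamma\asymp m^3$ and $E|F|\le Cm^2$. Take $\phi_i=-\tau_iy_i(q_\tau-m^2)_+$ in (2.2). Since $\mathcal Dq_\tau=2\Gamma$, and $(q_\tau-m^2)_+\le\eta1_\Omega$ on the support of $h$,
$$2E[\Gamma1_\Omega]\le\eta\Big(E[|F|1_\Omega]+\sqrt{J\,E[\Gamma1_\Omega]}\Big).\tag{2.20}$$
In particular $E[\Gamma1_\Omega]\le C\varepsilon m^3$.

The principal Dirichlet eigenfunction of a convex domain is log-concave [5], so $y$ has a log-concave law. For such a law and any nonzero polynomial $f$ of degree at most two, Carbery and Wright [7] show that
$$Ef^2\le C(E|f|)^2,\qquad P(|f|\le xE|f|)\le C\sqrt x,$$
with an absolute constant. The second inequality gives $P(\Omega)\le C\sqrt x+C\varepsilon/x$ when applied to $\Gamma$, so $P(\Omega)\le C\varepsilon^{1/3}$. The first gives $E[|F|1_\Omega]\le C\varepsilon^{1/6}m^2$. Returning to (2.20), we find $E[\Gamma1_\Omega]\le C\varepsilon^{7/6}m^3$.

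Now (2.19) reads $\Delta\le\Lambda(\tau)-(\varepsilon-C\varepsilon^{7/6})m+o(m)$. Choose $\varepsilon$ small and use (2.11). □

## 3. The minimax risk under a general quadratic loss

An orthogonal change of coordinates preserves the ball, the normal model and the quantities $\rho,\rho_L,\gamma,A_1,A_3$. So, as in [14], the results for diagonal matrices apply to every positive definite $Q$. When $\alpha=0$, the problem (2.14) is one-dimensional, with value
$$\Psi_0(t)=\inf_{S\ge0}\{t\,ES+I(S+\xi_0)\}.$$

THEOREM 3.1. *There are absolute positive constants $c,C,C_0$ such that, for all $p$, all positive definite $Q$ and all $m^2\ge C_0p$,*
$$c\,\frac{A_3}{A_1}\min(1,t^{2/3})\le\rho_L-\rho\le C\,\frac{A_3}{A_1}\min(1,t^{2/3}).\tag{3.1}$$
*If $p$, $Q$ and $m$ vary in any way such that $m^2/p\to\infty$, the following statements hold.*

1. *$\rho_L-\rho\sim(4\gamma-A_1^2)/m^2$ if and only if $t\to0$. In that case the estimator (2.12), formed in an eigenbasis of $Q$, has maximum risk $\rho+o(\rho_L-\rho)$.*
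2. *If $t\to\infty$, then $\rho_L-\rho\sim A_3/A_1$.*
3. *Under (2.13), $\rho_L-\rho\sim(A_3/A_1)\Psi(t_0,\alpha)$.*
4. *If $\lambda_1^{3/2}=o(A_3)$, then $\rho_L-\rho\sim(A_3/A_1)\Psi_0(t)$, however $t$ behaves. Moreover $\Psi_0(t)\sim\nu(4t^2)^{1/3}$ as $t\to0$, and $\Psi_0(t)\to1$ as $t\to\infty$.*

PROOF. Statements 2 and 3 are Theorems 2.8 and 2.9, and Theorem 2.5 gives statement 1 when $t\to0$. If $t$ does not tend to zero, then along a subsequence it has a finite positive limit or tends to infinity. In the first case (1.2) fails by Theorem 2.10. In the second $\Delta\sim M=o(L)$, and (1.2) fails by (2.11).

If (3.1) were false, there would be a sequence with $m^2/p\to\infty$ along which $\Delta/(M\min(1,t^{2/3}))$ tends to $0$ or $\infty$. Some subsequence would satisfy $t\to0$, $t\to\infty$ or (2.13). Since $Mt^{2/3}\sim2^{2/3}L$, these cases are excluded by (2.11) and statements 1 to 3.

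Now let $\lambda_1^{3/2}=o(A_3)$, so that $s_1=o(L)$. Then $L/\|s\|_1\le s_1^2/L^2\to0$. If $t\to0$, Theorem 2.5 and Lemma 2.3(b) give
$$\Delta\sim2e(\sqrt\lambda)\sim16^{1/3}\nu L\sim\nu(4t^2)^{1/3}M.\tag{3.2}$$
For each fixed $t$, statement 3 shows that $\Psi_0(t)$ is the limit of $\Delta$ as $p\to\infty$ with $Q=I_p$ and $m=(2p^2/t)^{1/3}$. Given a sequence of values of $t$ tending to $0$ or $\infty$, choose $p$ so large that $\Delta/\Psi_0(t)\to1$, $p\to\infty$ and $m^2/p\to\infty$. Then (3.2) and statement 2 give the two asymptotic formulas for $\Psi_0$. Finally, $\Psi_0$ is concave and hence continuous on $(0,\infty)$. Statement 4 follows by passing to subsequences along which $t$ converges in $[0,\infty]$. □

For the squared error loss, as $p\to\infty$ and $m^2/p\to\infty$, statement 4 becomes
$$\rho=\frac{pm^2}{p+m^2}-(1+o(1))\,\Psi_0\Big(\frac{2p^2}{m^3}\Big).$$
Thus nonlinear estimators save asymptotically one unit of risk when $p^{1/2}\ll m\ll p^{2/3}$, and they save asymptotically $2^{4/3}\nu\,p^{4/3}/m^2$ when $m\gg p^{2/3}$.
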